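# A Sharp Look-Ahead Threshold for Unrolled Learning Dynamics in Zero-Sum Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiez, Chasnov and Ratliff proved that, in zero-sum games, their implicit-gradient dynamics are linearly stable only at Stackelberg equilibria. They argued that the guarantee extends to a leader who differentiates through a long roll-out of the follower's gradient ascent, as in unrolled GANs. We show that it does not, and we locate the horizon at which unrolling traps the follower. We study smooth zero-sum games in the deterministic continuous-time limit, with look-ahead horizon $T$ and timescale ratio $\tau$. Suppose the leader drives the follower's local best response into a nondegenerate fold, from which gradient ascent leads to another nondegenerate local best response. In every dimension, as $\tau\to\infty$, there is a sharp threshold $T_*=c\,\tau^{1/6}$ with an explicit constant. Below it the follower jumps to the new response. Above it no jump occurs while the leader remains near the fold. In scalar games with a single-crossing condition, long horizons drive the follower along a branch of its own local *minima* to a critical point that is not a Stackelberg equilibrium. We give a quartic game in which, on a fixed open set of initializations, the limit changes at $T_*=(\tau/16)^{1/6}$ from the unique Nash and Stackelberg equilibrium to such a point. We also determine, up to degenerate cases and in every dimension, which critical points are stable for long horizons.

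## 1 Introduction

A leader in a Stackelberg game must account for the follower's reaction. Gradient-based learning offers two standard ways to do so. The leader can differentiate the follower's optimality condition, which gives the Stackelberg gradient dynamics of Fiez, Chasnov and Ratliff [1]. Or the leader can simulate the follower's next steps and differentiate through the simulation, which gives the unrolled dynamics of Metz et al. [2].

The first approach has an attractive guarantee. In zero-sum games, its linearly stable critical points are differential Stackelberg equilibria [1, Proposition 1]. The second needs no inverse Hessian, and its gradient is defined even where the follower's Hessian is singular. It is natural to hope that a long roll-out combines these benefits, and the discussion after Proposition 1 in [1] argues that it does. The simulated follower approaches a local optimum, so unrolled GANs should converge only to Stackelberg equilibria. Their empirical success is then offered as evidence for that solution concept.

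For a fixed leader action, the simulated follower typically does reach a local optimum. However, the leader prefers the exceptional states from which it fails to do so, and a long roll-out tells the leader where those states are. We show that the leader can reach them from open sets of initializations that do not shrink with the horizon, and we determine how much look-ahead this takes.

**Contributions.** All results concern smooth zero-sum games and the continuous-time dynamics (1) below. The follower learns $\tau$ times faster than the leader, and the leader looks ahead for $T$ units of the follower's time.

- **A sharp threshold (Theorem 1).** Suppose the leader pushes a local best response into a nondegenerate fold, from which gradient ascent leads to a nondegenerate local maximum. In any dimension, the threshold for preventing this jump as $\tau\to\infty$ is
$$T_*(\tau)=\Big(\frac{3\sqrt\tau}{|a|\,b\,G}\Big)^{1/3}.$$
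Here $a$ and $b$ are derivatives of the cost at the fold, and $G$ is the largest follower gradient along the jump. The theorem describes play until the leader leaves a fixed neighborhood of the fold.
- **Convergence after capture (Theorem 2).** Consider a scalar game whose mixed derivative is bounded below by a positive constant and whose folds are nondegenerate. Suppose the next critical point along the reaction curve, in the direction the leader pushes, has the follower at a nondegenerate local minimum. For every $\tau>0$, a horizon of order $1+\tau^{1/6}$ forces convergence to that point.
- **Two quartic games (Propositions 2 and 3).** In the first, crossing $T_*$ replaces convergence to the unique Nash equilibrium by convergence to a non-Stackelberg point. In the second, long horizons remove all cycling, and every solution converges to a non-Stackelberg point.
- **The stable points (Proposition 1).** In any dimension, apart from degenerate cases, we identify the critical points that are stable for fixed $\tau$ and large $T$. They include points where each player is at a strict local maximum of its own cost.

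**Related Work.** Without look-ahead, a large timescale ratio makes the stable nondegenerate critical points exactly the differential Stackelberg equilibria [3, 4]. Gradient play can still have spurious attracting cycles [5], and Ha [6] uses cycles to prove lower bounds on the required ratio. Our results concern the horizon, and the failure we exhibit is caused by looking further ahead.

For strongly concave followers, unrolled gradients converge rapidly to the exact ones [7]. The closest works on nonconcave followers are by Arbel and Mairal [8] and Bolte et al. [9]. Arbel and Mairal observe that the derivative of the roll-out diverges at the follower's non-optimal critical points. They set these points aside because almost every initialization avoids them, and their approximation result assumes that the limits are local optima. Bolte et al. prove guarantees for a scheme in which the follower actually performs all the inner steps. They also study spurious minimizers that arise when the leader optimizes the follower's initialization. Both papers assume parametric Morse-type conditions that exclude folds, and [9] leaves transitions across singularities to future work. We know of no earlier threshold on the horizon for passage through a fold.

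Our proofs use the center-manifold reduction [10, 11]. For $T=0$, passage through a fold is classical and takes order $\tau^{1/3}$ units of follower time [12]. The threshold $\tau^{1/6}$ is much shorter. Trajectories that continue along a repelling branch are called canards [13], and it is known that designed feedback can produce them [14]. Here the feedback comes from the leader's own gradient.

**Organization.** Section 2 defines the dynamics and identifies their stable points. Section 3 proves the threshold and the convergence theorem. Section 4 treats the examples, and Section 5 concludes. Two proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 Stackelberg Games and Unrolled Dynamics

Let $f\in C^\infty(\mathbb R^m\times\mathbb R^n)$. The leader chooses $x$ to minimize $f$, and the follower chooses $y$ to maximize it. We write $D_1,D_2$ for gradients in $x,y$, and put $g=D_2f$. At a critical point where $D_2^2f$ is invertible, define
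$$Q=D_2^2f,\qquad R=-Q^{-1}D_{21}f,\qquad S=D_1^2f-D_{12}f\,Q^{-1}D_{21}f .$$

**Definition 1 (Differential Stackelberg Equilibrium [1]).** A critical point of $f$ is a differential Stackelberg equilibrium if $Q\prec0$ and $S\succ0$.

Let $\varphi_s(x,y)$ solve $\partial_s\varphi_s=g(x,\varphi_s)$ with $\varphi_0=y$. We call this the *frozen orbit*, since $x$ is held fixed, and we assume that it exists for all $s\ge0$. The leader's prediction and surrogate cost are
$$z=\varphi_T(x,y),\qquad F_T(x,y)=f(x,z).$$
The *unrolled dynamics* are
$$\dot x=-D_1F_T(x,y),\qquad \dot y=\tau\,g(x,y).\tag{1}$$
For $T=0$ this is simultaneous gradient play. Wherever $g=0$ we have $z=y$ and $D_1F_T=D_1f$. The equilibria of (1) are therefore the critical points of $f$, for every $T$.

**Remark 1.** Consider the algorithm of [2] with inner and follower step $\alpha$, leader step $\alpha/\tau$, and $\lfloor T/\alpha\rfloor$ inner gradient steps. It is an Euler scheme for a vector field that has the same zeros as (1) and converges to that of (1), in $C^1$ on compact sets, as $\alpha\to0$. For fixed $(\tau,T)$, convergence from a compact set to a linearly stable point thus carries over for all small $\alpha$. The required $\alpha$ can be exponentially small in $T$. We make no claim that is uniform in the step size.

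**Overview of Analysis Techniques.** A flow transports its own vector field, so $\partial_y\varphi_T\,g(x,y)=g(x,z)$. Along (1), this gives
$$\frac{d}{dt}F_T=\tau|g(x,z)|^2-|D_1F_T|^2 .\tag{2}$$
The predicted payoff can rise only when $|D_1F_T|\le\sqrt\tau\,|g(x,z)|$. Near a fold, the frozen orbit lingers before it jumps. When this delay is about $T$, its sensitivity to $x$ is about $|a|bT^3/3$, so
$$|D_1F_T|\approx|g(x,z)|^2\,|a|bT^3/3 .$$
The prediction can complete the jump only if the inequality holds where $|g|$ is largest. This suggests the formula for $T_*$, which Section 3.1 proves.

### 2.2 Connections and Implications

At a critical point with $Q$ and $S$ invertible, let $d$ be the number of positive eigenvalues of $Q$. Let $R_+\in\mathbb R^{d\times m}$ be $R$ followed by orthogonal projection onto the corresponding eigenspace. Write $\operatorname{ind}$ for the number of negative eigenvalues of a symmetric matrix.

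**Definition 2 (Balanced Point).** The critical point is balanced if $\operatorname{ind}S=d$ and $S$ is positive definite on $\ker R_+$.

**Proposition 1.** *Fix $\tau>0$ and a critical point with $Q$ and $S$ invertible.*

1. *If it is balanced, it is linearly stable for all large $T$.*
2. *If $\operatorname{ind}S\ne d$, it is unstable for every $T$.*
3. *If $R_+$ has rank $d$ and $S$ has a negative direction in $\ker R_+$, it is unstable for all large $T$.*

The proof is in Appendix A. The balanced points with $d=0$ are the differential Stackelberg equilibria. At all other balanced points, the follower is not playing a local best response. For instance, any critical point with $m=n$, $D_1^2f\prec0$, $D_2^2f\succ0$ and $D_{12}f$ invertible is balanced.

For scalar actions with $Q>0>S$ and $R\ne0$, the linearization in Appendix A has determinant $-\tau SQ$ and trace $\tau Q-S-R^2Qe^{2TQ}$. The point is linearly stable exactly when
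$$T>\frac1{2Q}\log\frac{\tau Q-S}{R^2Q}.$$
A logarithmic horizon therefore already creates spurious attractors. This would matter little if their basins were negligible. We next show that they need not be.

## 3 Convergence Analysis

### 3.1 The Threshold at a Fold

A fold is the generic way for a local best response to disappear as the leader moves. We place it at the origin.

**Assumption 1.** The following hold.

- **A1a.** We have $g(0,0)=0$. The matrix $D_2^2f(0,0)$ has a simple zero eigenvalue with unit eigenvector $v$, and its other eigenvalues are negative. Moreover, $b:=\frac12D_2^3f(0,0)[v,v,v]>0$.
- **A1b.** The vector $a:=D_{12}f(0,0)v$ satisfies $\langle a,D_1f(0,0)\rangle<0$.
- **A1c.** The nonconstant frozen orbit $\Gamma$ at $x=0$ with $\Gamma(-\infty)=0$ converges to a point $y^+$ with $D_2^2f(0,y^+)\prec0$.

Condition A1b says that the leader's descent pushes the follower toward the fold. The orbit $\Gamma$ is unique up to a time shift, by (3) below. Set $G=\max_s|g(0,\Gamma(s))|$, and let $\ell$ be the value of $f(0,\cdot)$ at a point of $\Gamma$ where this maximum is attained. Define
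$$T_*=T_*(\tau)=\big(3\sqrt\tau/(|a|bG)\big)^{1/3}.$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1)$, and let $V$ be a neighborhood of $0\in\mathbb R^n$. For every sufficiently small $\rho>0$ there are $\tau_0$ and an open set $W$, independent of $\tau$ and $T$, with the following properties. The set $W$ contains all points sufficiently near the fold at which $g=0$ and $D_2^2f\prec0$. For $\tau\ge\tau_0$, every solution of (1) that starts in $W$ satisfies:*

1. *(Jump.) If $0\le T\le(1-\varepsilon)T_*$, then $y(t)$ comes within $\rho$ of $y^+$ before $|x(t)|$ exceeds $\rho$.*
2. *(Capture.) If $T\ge(1+\varepsilon)T_*$, then $y(t)\in V$ and $F_T<\ell$ until $|x(t)|$ first exceeds $\rho$, and forever if it never does.*

**Local coordinates.** We use the reduction theorem for smooth families [10; 11, Chapter 5]. It applies near an equilibrium whose noncentral eigenvalues have negative real parts. It gives coordinates, of any prescribed finite smoothness in state and parameter, that straighten a center manifold and its strong stable fibers. In our setting these are $\eta(x,y)\in\mathbb R$ and $w(x,y)\in\mathbb R^{n-1}$, vanishing at the origin, in which frozen orbits satisfy
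$$\eta'=\gamma(x,\eta),\qquad w'=\Lambda(x,\eta,w)\,w .\tag{3}$$
We normalize so that $D_2\eta(0,0)=v$ and $\Lambda(0)\prec0$.

Differentiating $\gamma=\langle D_2\eta,g\rangle$ gives $\gamma_x=a$, $\gamma_\eta=0$ and $\gamma_{\eta\eta}=2b$ at the origin. After shifting $\eta$ by a function of $x$, we may assume $\gamma_\eta(x,0)=0$. Put $\xi(x)=\gamma(x,0)$. On the box
$$\mathcal B=\{|x|\le\rho,\ |\eta|\le\delta,\ |w|\le\delta\},\qquad \rho\le\delta^3,$$
we then have
$$\gamma=\xi+(b+O(\delta))\eta^2,\qquad \gamma_\eta=2(b+O(\delta))\eta,\qquad \gamma_x=a+O(\delta).\tag{4}$$

We choose $\delta$ small in terms of $f,\varepsilon,V$, then $\rho$, then $\rho'\ll\rho$, and finally $\tau$ large. Constants $c,C$ and those in $O(\cdot)$ depend only on $f$. Constants $K$ and those in $O_K(\cdot)$ may also depend on $\varepsilon,\delta,\rho$. None depends on $\tau$, $T$ or the initial point. We take
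$$W=\{|(x,y)|<\rho',\ \xi<0,\ \eta<0\}.$$
Nearby nondegenerate local best responses have $w=0$, $\gamma=0$ and $\gamma_\eta<0$, so they lie in $W$. We record four facts.

**(F1)** A frozen orbit starting in $\mathcal B$ satisfies $|w_s|\le\delta e^{-\kappa s}$ while in $\mathcal B$, for a fixed $\kappa>0$. It can leave only through $\eta=\delta$. Let $\sigma\in[0,\infty]$ be its exit time.

**(F2)** After exit, the orbit stays within $O(\delta)$ of the curve $\Gamma$ and converges to a local maximum $y^++O(|x|)$. Indeed, $\Gamma$ is locally $\{x=0,w=0,\eta>0\}$. The orbit reaches a fixed section $\eta=\delta_0\gg\delta$ with $|w|\le\delta$, and $\Gamma$ meets that section in the basin of the hyperbolic sink $y^+$. Since $f$ increases strictly along $\Gamma$, after exit:

- $|g|\le G+C\delta$ at all times;
- $f$ exceeds $\ell$ within time $K$;
- $|g|\ge G-C\delta$ at the moment when $f=\ell$.

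On $\mathcal B$ itself, $f<\ell$.

**(F3)** Orbits from $\mathcal B\cap\{\eta\ge\delta/3\}$ enter a contracting neighborhood of $y^+$ within time $K$. Hence the first derivatives of $\varphi_s$ are bounded by $K$, uniformly in $s\ge0$, on a fixed neighborhood of these orbits.

**(F4)** Let $V_\delta=\{y:|\eta(0,y)|\le\delta/2,\ |w(0,y)|\le\delta/2\}$. Then $V_\delta\subset V$ and $\{|x|\le\rho\}\times V_\delta\subset\mathcal B$. Since $g(x,\cdot)=g(0,\cdot)+O(\delta^3)$, a solution of (1) with $|x|\le\rho$ can leave $V_\delta$ only through the face $\eta(0,y)=\delta/2$. On that face, $\eta(x,y)\ge\delta/3$.

Along a frozen orbit, for $s\le\sigma$, write
$$\gamma_s=\gamma(x,\eta_s),\qquad \mu_s=\exp\int_0^s\gamma_\eta\,dr,\qquad N_s=\int_0^s\frac{\mu_s}{\mu_r}\,dr .$$
Note that $\gamma_s=\gamma_0\mu_s$. If $\sigma<\infty$, then $\gamma_s>0$ throughout, and we set
$$\Theta=\int_0^\sigma\frac{ds}{\gamma_s}=\int_{\eta_0}^{\delta}\frac{d\eta}{\gamma(x,\eta)^2}.$$

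**Lemma 1.** *In the interior of $\mathcal B$, and by continuity on $|x|=\rho$,*
$$D_1F_T=D_1f(0,0)+O(\delta)+\gamma_TN_T\,(a+O(\delta))\qquad\text{if }T\le\sigma,\tag{5}$$
$$D_1F_T=O_K(1)+|g(x,z)|^2\,\Theta\,(a+O(\delta))\qquad\text{if }T>\sigma.\tag{6}$$

The proof is in Appendix B. The next lemma shows that the leader barely overshoots the fold, whatever the horizon.

**Lemma 2.** *A solution starting with $\xi\le0$ satisfies $\xi\le K\tau^{-1/2}$ as long as $|x|\le\rho$ and $y\in V_\delta$.*

*Proof.* When $\xi>0$ we have $\gamma>0$. Lemma 1 then gives $\dot x=-P(a+O(\delta))+O_K(1)$ with a scalar $P\ge0$. Hence
$$\dot\xi\le-\tfrac12|a|^2P+K,\qquad \dot\eta\ge\tau\xi-CP-K .$$
For a suitable $C_1$, the bounded quantity $\eta-C_1\xi$ therefore grows at rate at least $\tau\xi-K$. An interval on which $\xi\ge\tau^{-1/2}$ has length at most $K\tau^{-1/2}$. On such an interval, $\dot\xi\le K$. ∎

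*Proof of Theorem 1, capture.* Initially $\xi<0$ and $\eta<0$, so $\sigma=\infty$ and $F_T<\ell$. On the exit face of $V_\delta$ we have $F_T>\ell$ for large $\tau$, by (F2) and (F3). So $y$ remains in $V_\delta$ while $F_T\le\ell$ and $|x|\le\rho$. By Lemma 2, it suffices to show that $\frac d{dt}F_T<0$ at every such point with $F_T=\ell$ and $\xi\le\tau^{-2/5}$.

At such a point, (F2) gives
$$(1+\varepsilon/2)T_*\le T-K\le\sigma<T,\qquad |g(x,z)|\ge G-C\delta .$$
Follow the frozen orbit backward from its exit, and put $q(r)=\gamma_{\sigma-r}^{-1/2}$ for $0\le r\le(1+\varepsilon/2)T_*$. Reaching $\eta=0$ would take time at least
$$\int_0^\delta\frac{d\eta}{\tau^{-2/5}+2b\eta^2}\ge c\,\tau^{1/5}>2T_* .$$
Thus $\eta>0$ on this range, $q$ is increasing, and (4) yields
$$q'=\frac{\gamma_\eta}{2\sqrt\gamma}=(1+O(\delta))\sqrt b\,\sqrt{1-\xi q^2}.$$
While $q\le2\sqrt b\,T_*$, we have $\xi q^2\le C\tau^{-1/15}$. Once $q$ exceeds that value, it exceeds $\sqrt b\,r$ on the rest of the range. In both cases $q(r)\ge(1-C\delta)\sqrt b\,r$. Therefore
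$$\Theta\ge\int_0^{(1+\varepsilon/2)T_*}q^2\,dr\ge(1-C\delta)(1+\varepsilon/2)^3\,\frac{bT_*^3}{3}.$$
By (6) and the definition of $T_*$,
$$|D_1F_T|\ge(1-C\delta)(1+\varepsilon/2)^3\sqrt\tau\,|g(x,z)|-K>\sqrt\tau\,|g(x,z)| .$$
Identity (2) gives $\frac d{dt}F_T<0$. ∎

*Proof of Theorem 1, jump.* Put $h=1/(8bT_*)$, so that $h^2\asymp\tau^{-1/3}$.

**Step 1: reaching $\eta=h$.** Consider the solution while $\eta\le h$ and $|x|\le\rho$. By (F4), $y\in V_\delta$, and Lemma 2 gives $\xi\le K\tau^{-1/2}=o(h^2)$. Thus $\gamma\le5bh^2$ on $0\le\eta\le2h$, and the frozen orbit stays below $2h$ up to time $T$.

It follows that $T<\sigma$, that $\gamma_\eta\le5bh$ along this orbit, and that $\mu_T/\mu_r\le e^{5/8}<2$. Hence
$$|\gamma_T|N_T=\int_0^T|\gamma_r|\,(\mu_T/\mu_r)^2\,dr\le4|\eta_T-\eta_0|\le8\delta .$$
By (5), $\dot x=-D_1f(0,0)+O(\delta)$. Condition A1b gives $\dot\xi\ge c$.

Since $\xi$ starts above $-C\rho'$ and stays below $K\tau^{-1/2}$, this phase lasts at most $C\rho'+o(1)$. It therefore ends with $\eta=h$, at a time $t_1$ when $x_1=x(t_1)$ satisfies $|x_1|\le C\rho'<\rho/2$.

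When $\eta$ first reached $0$, we had $0\le\dot\eta=\tau\xi+O(1)$, so $\xi\ge-C/\tau$. As $\xi$ is increasing, $|\xi(x_1)|\le K\tau^{-1/2}$.

**Step 2: the jump is quick if the leader stays still.** Consider times after $t_1$ for as long as
$$|x-x_1|\le\tau^{-2/5}.\tag{7}$$
Let $\bar\eta=\eta(x_1,y(t))$ and $\bar w=w(x_1,y(t))$. Since $\tau^{-2/5}=o(h^2)$,
$$\dot{\bar\eta}=\tau\big(\gamma(x_1,\bar\eta)+O(\tau^{-2/5})\big)\ge\tfrac12\tau b\,\bar\eta^2\qquad(h\le\bar\eta\le\delta/2),$$
and the bound $|\bar w|\le3\delta/4$ is preserved. So $\bar\eta$ reaches $\delta/2$ within time $16T_*/\tau$. Until then, the solution is inside $\mathcal B$, with $\eta\ge h/2$ and $|\xi|\le C\tau^{-2/5}$.

For a further time $K/\tau$, Grönwall's inequality keeps $y$ within $o(1)$ of a frozen orbit at $x_1$. This brings $y$ within $\rho$ of $y^+$. During this last stretch, $|D_1F_T|\le K$ by (F3). The whole passage takes time at most $KT_*/\tau$.

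**Step 3: the leader does stay still.** We claim that, throughout Step 2,
$$|D_1F_T|\le(1-\varepsilon)\sqrt\tau\,|g(x,z)|+K.\tag{8}$$
This is clear in the last stretch. Before it, $\gamma=(b+O(\delta))\eta^2$ on $[h/2,\delta]$, and there are two cases.

If $T\le\sigma$, then
$$\gamma_TN_T=\gamma_T^2\int_{\eta_0}^{\eta_T}\frac{d\eta}{\gamma^2}\le C\gamma_T^2h^{-3}\le C\gamma_T^2\sqrt\tau .$$
Here $\gamma_T\le C\delta$ and $\gamma_T=\langle D_2\eta,g(x,z)\rangle\le C|g(x,z)|$. So (5) gives (8).

If $T>\sigma$, then $(1-\varepsilon)T_*>\sigma\ge(1-C\delta)(\eta_0^{-1}-\delta^{-1})/b$. For large $\tau$, this implies
$$\Theta\le\frac{1+C\delta}{3b^2\eta_0^3}\le(1+C\delta)(1-\varepsilon)^3\,\frac{bT_*^3}{3}.$$
Since $|g(x,z)|\le G+C\delta$, formula (6) gives (8).

Squaring (8) and applying Young's inequality gives $|\dot x|^2\le(1-\varepsilon)\tau|g(x,z)|^2+K$. By (2),
$$\frac d{dt}F_T\ge\varepsilon|\dot x|^2-K .$$
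The function $F_T$ is bounded here independently of $T$, so $\int|\dot x|^2dt\le K$ over the passage. By Cauchy–Schwarz,
$$|x-x_1|\le K\sqrt{T_*/\tau}\le K\tau^{-5/12}=o(\tau^{-2/5}).$$
Thus (7) cannot fail before the passage is complete. ∎

### 3.2 Convergence to Non-Stackelberg Points in Scalar Games

For scalar actions we can follow the trajectory to its limit. Subscripts on $f$ now denote partial derivatives.

**Assumption 2.** We have $m=n=1$ and $f_{xy}\ge c_0>0$ everywhere. The reaction curve $\{g=0\}$ is then a graph $x=X(y)$, with $g>0$ exactly when $x>X(y)$. There are a critical point $(x^*,y^*)$ and a number $y_0<y^*$ such that:

- **A2a.** $f_{yy}(x^*,y^*)>0$.
- **A2b.** $f_x(X(y),y)<0$ for $y_0\le y<y^*$.
- **A2c.** $X'$ and $X''$ have no common zero in $[y_0,y^*]$.

By A2a, the follower is at a strict local minimum of its payoff at $(x^*,y^*)$. Since $X'=-f_{yy}/f_{xy}$, the zeros of $X'$ are the folds. Define
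$$\Omega_T=\{y\ge y_0,\ x\ge X(y),\ \varphi_T(x,y)\le y^*\}.$$
A frozen orbit cannot cross a zero of $g$. Hence every $\Omega_T$ contains the fixed set
$$\Big\{y_0\le y\le y^*,\ X(y)\le x\le\max_{[y,y^*]}X\Big\}.$$
This set has nonempty interior whenever the arc contains a nondegenerate local best response.

**Theorem 2.** *Under Assumption 2 there is a constant $C$ with the following property. For every $\tau>0$ and every $T\ge C(1+\tau^{1/6})$, all solutions starting in $\Omega_T$ stay there and converge to $(x^*,y^*)$. If $X'$ has no zero in $[y_0,y^*]$, then $T\ge C\log(2+\tau)$ suffices.*

*Proof.* Constants here depend only on $f,y_0,y^*$. In $\Omega_T$ we have $y\le z\le y^*$. If $x>\bar X:=\max_{[y_0,y^*]}X$, then $T\le(y^*-y_0)/(c_0(x-\bar X))$. So the sets $\Omega_T$, $T\ge1$, are compact and uniformly bounded.

**Step 1: long orbits are slow.** Suppose a frozen orbit with $g>0$ stays in $[y_0,y^*]$ for a time $T\ge C$. We claim that
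$$\int_0^T\frac{ds}{g(x,\varphi_s)}\ge cT^3,\quad\text{and that it is at least }ce^{cT}\text{ if }X'\text{ has no zero.}\tag{9}$$
By A2c, the set $\{y\in[y_0,y^*]:0<g(x,y)\le q\}$ has length at most $C\sqrt q$, uniformly in $x$. Summing over the ranges $2^jq<g\le2^{j+1}q$, the orbit spends time at most $C/\sqrt q$ where $g>q$. Take $q=(2C/T)^2$. Then $g\le q$ for at least half the time, which proves the first bound.

Without folds, the length is at most $C\min(q,1)$. The time with $g>q$ is then at most $C(1+\log(1/q))$ for $q<1$, and the second bound follows in the same way.

**Step 2: the prediction cannot pass $y^*$.** Consider a point of $\Omega_T$ with $z=y^*$, other than the critical point. There $x>x^*$ and $g>0$ along the frozen orbit. The variational equation gives
$$p:=\partial_x\varphi_T=g(x,z)\int_0^T\frac{f_{xy}(x,\varphi_s)}{g(x,\varphi_s)}\,ds .\tag{10}$$
If $x$ is close to $x^*$, the backward frozen orbit from $y^*$ stays near $y^*$, where $f_{yy}\ge c$. Then $g(x,z)/g(x,\varphi_s)\ge e^{c(T-s)}$, so $p\ge ce^{cT}$. Otherwise $g(x,y^*)\ge c$, and (9) applies. Thus $p\ge cT^3$ in all cases, and $p\ge ce^{cT}$ without folds.

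We have $\dot x=-f_x(x,z)-p\,g(x,z)$ and $\dot z=p\dot x+\tau g(x,z)$. Also $|f_x(x,y^*)|\le C(x-x^*)\le Cg(x,y^*)$. Therefore
$$\dot z\le g(x,y^*)\,(\tau+Cp-p^2)<0$$
for the stated horizons.

**Step 3: convergence.** On $x=X(y)$ with $y_0\le y<y^*$, we have $\dot y=0$ and $\dot x=-f_x>0$. Moreover, $\dot y\ge0$ throughout $\Omega_T$. Together with Step 2, this makes $\Omega_T$ forward invariant.

Since $y(t)$ is monotone, $y$ is constant on the $\omega$-limit set. Invariance of that set forces $g=0$ on it, so it is a single equilibrium. By A2b, the equilibrium is $(x^*,y^*)$. ∎

## 4 Examples

Both examples have the form
$$f(x,y)=xy+\tfrac32y^2-\tfrac14y^4+\psi(x).\tag{11}$$
The reaction curve is $X(y)=y^3-3y$. Its points with $|y|>1$ are local maxima for the follower, and those with $|y|<1$ are local minima.

There is a fold at $(2,-1)$, and $g(2,y)=(y+1)^2(2-y)$. Thus $a=1$, $b=3$, $y^+=2$, $G=4$ and $\ell=f(2,1)$, which gives
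$$T_*=(\tau/16)^{1/6}.$$
We may use the coordinates $\xi=x-2$ and $\eta=y+1$. Put
$$\Pi=\{-3\le y<-1,\ X(y)\le x<2\}.$$

### 4.1 Longer Look-Ahead Loses the Nash Equilibrium

Take $\psi(x)=x^2-3.02x$. On the reaction curve, $f_x=2y^3-5y-3.02$. Its signs at $y=-1,\,-0.9,\,0,\,\sqrt3,\,2$ are $-,+,-,-,+$. So there are exactly three critical points, with $y$ in $(-1,-0.9)$, $(-0.9,0)$ and $(\sqrt3,2)$. Call the first $(x^*,y^*)$ and the last $(x^\dagger,y^\dagger)$.

Since $x^\dagger>0$, the point $y^\dagger$ globally maximizes $f(x^\dagger,\cdot)$. The function $f$ is strongly convex in $x$. Thus $(x^\dagger,y^\dagger)$ is the unique Nash equilibrium and the unique differential Stackelberg equilibrium. At the other two critical points, the follower is at a strict local minimum.

**Proposition 2.** *Let $\Pi_0\subset\Pi$ be compact and $\varepsilon\in(0,1)$. For all large $\tau$, every solution from $\Pi_0$ converges to $(x^\dagger,y^\dagger)$ if $T\le(1-\varepsilon)T_*$, and to $(x^*,y^*)$ if $T\ge(1+\varepsilon)T_*$.*

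*Proof.* Assumption 1 holds, since $f_x(2,-1)<0$. Apply Theorem 1 with $V$ a small interval about $-1$ whose closure lies below $y^*$, and with $\rho$ small.

**Arrival in $W$.** Choose $y_1<-1$ such that $(X(y_1),y_1)\in W$, and such that $y<y_1$ and $x<X(y_1)$ on $\Pi_0$. While $y<y^*$, the solution stays in $g\ge0$, as in Step 3 of Theorem 2. There $z\ge y$ and $p\ge0$, so $\dot x\le-f_x(x,y)\le C$. For $y\le y_1$,
$$\frac d{dt}\big(x-X(y_1)\big)_+^2\le2C\big(x-X(y_1)\big)_+\le\frac{2C}{\tau}\,\dot y .$$
Hence $x\le X(y_1)+O(\tau^{-1/2})$. This bounded region contains no critical point and $y$ is monotone, so $y$ reaches $y_1$. At that time the solution lies in $W$.

**Short horizons.** By Theorem 1, the solution enters the rectangle $[0,3]\times[\frac32,3]$. The field $g$ points inward on its top and bottom sides. Inside it $f_{yy}\le-15/4$, so $0\le p\le4/15$. Consequently
$$\partial_xF_T=z+2x-3.02+p\,g(x,z)$$
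is negative at $x=0$ and positive at $x=3$. The rectangle is therefore forward invariant.

The contraction of frozen orbits also bounds $\partial_x^2F_T$ there, uniformly in $T$. For large $\tau$, the divergence $-\partial_x^2F_T+\tau f_{yy}$ is negative, which excludes periodic orbits and homoclinic loops. By the Poincaré–Bendixson theorem, the solution converges to the only equilibrium in the rectangle, $(x^\dagger,y^\dagger)$.

**Long horizons.** While $|x-2|\le\rho$, Theorem 1 gives $y\in V$ and $F_T<\ell$. There is no critical point in the closure of this region and $y$ is monotone, so $x$ eventually leaves the interval. By Lemma 2, it leaves at $2-\rho$. Let $J$ be the final time interval before this exit during which $x$ passes from $2-\rho/2$ to $2-\rho$.

On $J$ we have $y\ge-1-\rho'$ and $X(y)\le2-\rho/2$. For small $\rho'$, this forces $y\ge y_0:=-1+\rho'$. The arc over $[y_0,y^*]$ has no fold. By the second part of Theorem 2, it suffices to find a time in $J$ with $z\le y^*$.

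Suppose instead that $z>y^*$ throughout $J$. Since $F_T<\ell$, we have $z<3/2$. On $[y^*,3/2]$ we have $g(x,\cdot)\ge c$, so the frozen orbit spends time at least $T-C$ in $[y_0,y^*]$. By (9) and (10), $\partial_xF_T\ge ce^{cT}$, which is much larger than $\sqrt\tau$.

Now (2) gives $\frac d{dt}F_T\le\frac12(\partial_xF_T)\,\dot x$. So $F_T$ falls by at least $c\rho e^{cT}$ during $J$. This contradicts its boundedness for large $\tau$. ∎

In particular, the exponent $1/6$ in Theorem 2 cannot be lowered.

### 4.2 Unrolling Removes a Cycle Without Finding an Equilibrium

Take $\psi=0$. Gradient play is then a van der Pol oscillator, and the game belongs to the family $xy+\phi(y)$ used in [5]. The only critical point is the origin. There $f_{yy}=3$, so the game has no differential Stackelberg equilibrium.

**Proposition 3.** *There is $C$ such that, for every $\tau>0$ and $T\ge C(1+\tau^{1/6})$, every solution converges to the origin. For each $\varepsilon\in(0,1)$ and all large $\tau$, there is a periodic orbit whenever $T\le(1-\varepsilon)T_*$.*

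*Proof.* Assumption 2 holds with $y^*=0$ and any $y_0<0$. We first check that the constant in Theorem 2 can be chosen independently of $y_0$. For $x>0$, a frozen orbit spends time at most $\int_3^\infty dy/(y^3-3y)<1$ below $-3$. The integrand in (10) is positive, so the bound on $p$ for $y_0=-3$ and horizon $T-1$ applies to every $y_0$. Also $f_x(x,0)=0$.

Hence all solutions in $\{g\ge0,\ z\le0\}$ converge to the origin. By the symmetry $(x,y)\mapsto(-x,-y)$, so do those in $\{g\le0,\ z\ge0\}$.

In $\{g>0,\ z>0\}$ we have $\dot x<0$, $\dot y>0$ and $X(y)<x$. A solution that stays in this set is bounded and monotone, so it converges to the origin. A solution that leaves enters one of the two preceding sets. The remaining region is symmetric to this one.

Now let $T\le(1-\varepsilon)T_*$, and start on the reaction curve with $y\in[-3,-\frac32]$. The arrival argument of Proposition 2 brings the solution to $W$. By Theorem 1, it then passes $y=3/2$ with $x$ near $2$, without meeting the reaction curve again on the way.

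While $g>0$ and $y>0$, the coordinate $x$ decreases. The solution cannot converge in this region, so it returns to the reaction curve at some $y\in[\frac32,3]$. The return is transversal, because $\dot g=-y$ on the curve. Composing the return map with the symmetry gives a continuous map of $[-3,-\frac32]$ into itself. A fixed point gives a periodic orbit. ∎

## 5 Conclusion

The stability guarantee of [1] does not extend to unrolled dynamics, however long the roll-out. A horizon of order $\log\tau$ can make non-Stackelberg points stable. At the sharp horizon $T_*\asymp\tau^{1/6}$, the leader stops the follower from jumping at a fold, and in the games of Section 4 such points then attract fixed open sets. The fact that unrolling stabilizes training is therefore not, by itself, evidence that a Stackelberg equilibrium has been found.

The results are for deterministic zero-sum dynamics with small steps. The effect of gradient noise on the threshold, and the limit after capture in higher dimensions, remain open.

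## Appendix A: Proof of Proposition 1

Move the critical point to the origin and put $u=y-Rx$. Up to a constant and third-order terms,
$$f=\tfrac12x^\top Sx+\tfrac12u^\top Qu,\qquad F_T=\tfrac12x^\top Sx+\tfrac12u^\top Qe^{2TQ}u .$$
The linearization of (1) is
$$\dot x=-Sx+R^\top Qe^{2TQ}u,\qquad \dot y=\tau Qu .$$
Zero is not an eigenvalue, since $S$ and $Q$ are invertible. Substituting $\omega=-Qe^{2TQ}u$ shows that $\lambda\neq0$ is an eigenvalue exactly when
$$M_T(\lambda)=\begin{bmatrix}S+\lambda I&R^\top\\ R&(\tau\lambda^{-1}I-Q^{-1})e^{-2TQ}\end{bmatrix}$$
is singular.

Split the lower block according to the sign of the eigenvalues of $Q$. For $\operatorname{Re}\lambda\ge0$, the part belonging to the negative eigenvalues is invertible, and its inverse tends to zero uniformly in $\lambda$ as $T\to\infty$. Eliminating it leaves
$$\begin{bmatrix}S+\lambda I+o(1)&R_+^\top\\ R_+&(\tau\lambda^{-1}I-Q_+^{-1})E\end{bmatrix},\qquad E=e^{-2TQ_+},\tag{12}$$
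where $Q_+$ is the restriction of $Q$ to its positive eigenspace.

**Parts 2 and 3.** For real $\lambda>0$, the matrix $M_T(\lambda)$ is symmetric. By Schur complements, its index is $\operatorname{ind}S$ for small $\lambda$ and $d$ for large $\lambda$. Any change of index produces a positive eigenvalue of the linearization. This proves part 2.

In part 3, choose $\lambda>0$ so that $S+\lambda I$ still has a negative direction in $\ker R_+$. As $T\to\infty$, (12) tends to a bordered matrix with zero lower block. Since $R_+$ has rank $d$, the limit has index
$$d+\operatorname{ind}\big((S+\lambda I)|_{\ker R_+}\big)>d .$$
The eliminated block is positive definite. Hence $\operatorname{ind}M_T(\lambda)>d$ for large $T$, and there is again a positive eigenvalue.

**Part 1.** At a balanced point, $\ker R_+$ has codimension at least $\operatorname{ind}S=d$, so $R_+$ has rank $d$. The $S$-orthogonal complement of $\ker R_+$ is the range of $S^{-1}R_+^\top$, and $S$ is negative definite on it.

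Suppose that, along a sequence $T\to\infty$, (12) has a null vector $(x,\omega)$ with $\operatorname{Re}\lambda\ge0$. Since $R_+^\top$ is injective, we may normalize $|x|=1$. The two rows give
$$\bar x^\top Sx+\lambda+o(1)=\frac{\tau}{\bar\lambda}\,\theta-\theta',\tag{13}$$
where $\theta=\bar\omega^\top E\omega\ge0$ and $\theta'=\bar\omega^\top Q_+^{-1}E\omega\ge\theta/\|Q\|$. After passing to a subsequence, one of three cases holds.

- **$|\lambda|\to\infty$.** Then (13) reads $\lambda+\theta'(1+o(1))=O(1)$. This is impossible, since $|\lambda+\theta'|\ge(|\lambda|+\theta')/\sqrt2$.
- **$\lambda\to\lambda_0\ne0$.** The first row bounds $\omega$, so $E\omega\to0$. The second row gives $R_+x\to0$. In the limit, (13) gives $\bar x^\top Sx+\lambda_0=0$ for a unit vector $x\in\ker R_+$. This contradicts the positivity of $S$ there.
- **$\lambda\to0$.** Again $\omega$ is bounded, so $\theta'\to0$. By the first row, the limit of $x$ lies in the range of $S^{-1}R_+^\top$. The left side of (13) then has a negative limit, while the real part of the right side is at least $-\theta'\to0$.

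Each case is impossible, so the point is linearly stable for all large $T$. ∎

## Appendix B: Proof of Lemma 1

Derivatives in $x$ are taken with $y$ fixed. For $s\le\sigma$, the variational equation of (3) gives
$$\nabla_x\eta_s=\mu_s\nabla_x\eta_0+\int_0^s\frac{\mu_s}{\mu_r}\,\gamma_x\,dr .$$
In $\mathcal B$ we have $|\gamma_\eta|\le C\delta$. If $s\le1/\delta$, then $\mu_s\le C$. If $s\ge1/\delta$, then $N_s/\mu_s\ge\int_0^{1/\delta}e^{-C\delta r}dr\ge c/\delta$. In both cases,
$$\nabla_x\eta_s=N_s\,(a+O(\delta))+O(1).\tag{14}$$
In particular, $|\nabla_x\eta_s|\le C(1+s)e^{C\delta s}$. For small $\delta$, (F1) gives
$$|w_s|\,(1+|\nabla_x\eta_s|)\le C\delta .\tag{15}$$
The matrix $U_s=\partial_xw_s$ solves
$$U'=(\Lambda(0)+O(\delta))U+O\big(|w_s|(1+|\nabla_x\eta_s|)\big).$$
Since $\Lambda(0)\prec0$, we obtain $|U_s|\le C$.

Write $y=Y(x,\eta,w)$ for the inverse coordinate map. Then $Y_\eta(0)=v$ and $g=Y_\eta\gamma+Y_w\Lambda w$.

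**Case $T\le\sigma$.** Here $z=Y(x,\eta_T,w_T)$ and $|g(x,z)|\le C\delta$. The chain rule and the bound on $U_T$ give
$$D_1F_T=D_1f(0,0)+O(\delta)+\langle Y_\eta,g(x,z)\rangle\,\nabla_x\eta_T .$$
Moreover, $\langle Y_\eta,g(x,z)\rangle=(1+O(\delta))\gamma_T+O(|w_T|)$. Substituting (14) and (15) proves (5).

**Case $T>\sigma$.** The exit is transversal, since $\gamma_\sigma\ge c\delta^2$. Implicit differentiation of $\eta_\sigma=\delta$, together with $N_\sigma/\gamma_\sigma=\Theta$, gives
$$\nabla_x\sigma=-\frac{\nabla_x\eta_s|_{s=\sigma}}{\gamma_\sigma}=-\Theta\,(a+O(\delta))+O_K(1).$$
The total derivative of $w_\sigma$ is $U_\sigma+\Lambda w_\sigma(\nabla_x\sigma)^\top$, which is $O_K(1)$ by (15). So the exit point $y_{\rm e}=Y(x,\delta,w_\sigma)$ has derivative $O_K(1)$.

Now write $F_T=f\big(x,\varphi_{T-\sigma}(x,y_{\rm e})\big)$. By (F3), its derivatives in $x$ and $y_{\rm e}$, with the time argument fixed, are $O_K(1)$. Its derivative in the time argument is $|g(x,z)|^2$. Hence
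$$D_1F_T=O_K(1)-|g(x,z)|^2\,\nabla_x\sigma,$$
which is (6). ∎
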